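\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{The cost of generating the whole Pareto frontier\\ with a barrier method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent For convex multicriteria problems, we determine how many
evaluations of a $\nu$-self-concordant barrier are needed to
approximate the whole Pareto frontier within $\eps$. With two
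objectives, the answer is obtained for each frontier separately: up to
absolute constants, it is
$\sqrt\nu\,\sum_{j\ge0,\,2^j\eps\le1}N(2^j\eps)$, where $N(\delta)$ is
the least number of points whose convex hull approximates the frontier
within $\delta$. A single warm-started barrier method attains this
bound on all frontiers, and no method does better, even if it knows the
frontier in advance. With $m\ge2$ objectives, the worst-case cost is
$\sqrt\nu\,(\Theta(1)/\eps)^{(m-1)/2}$, again with absolute constants,
and it is attained by one Newton step for each member of a
predetermined sequence of auxiliary functions. The lower bounds hold
for randomized methods with derivatives of all orders. No strong
convexity or regularity of the frontier is assumed.\\

\noindent\textbf{Keywords:} Barrier methods, multiobjective
optimization, oracle complexity, Pareto frontier, warm starts.
\end{abstract}

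\section{Introduction}

In applications of multicriteria optimization, such as portfolio
selection or radiotherapy planning, one usually wants to see all the
optimal trade-offs before choosing among them. The common practice is
to solve many scalarized problems, starting each one from the solution
of a neighbor. The multiobjective barrier method (MBM) of Fukuda,
Gra\~na Drummond and Raupp~\cite{FGR} is a natural framework for this.
It minimizes $\Phi(f(x)+\tau B(x))$ for decreasing $\tau>0$, where $f$
is the objective, $B$ is a vector-valued barrier and $\Phi$ is a
monotonic auxiliary function. Its authors ask when the whole frontier
can be generated by varying $\Phi$. For convex problems, we go after
the quantitative form of their question: how should $\Phi$ and $\tau$
be varied, and how many Newton steps does the whole frontier cost?

Earlier work gives upper estimates. Fliege~\cite{Fli} proved polynomial
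bounds for a warm-started interior-point method, in which the work per
point decreases as more points are generated. Bergou, Diouane and
Kungurtsev~\cite{BDK} analyzed Newton continuation for strongly convex
objectives. Other authors count scalarized problems instead of Newton
steps. For a fixed number $m$ of objectives, $O(\eps^{-(m-1)/2})$
points suffice~\cite{BI,Dud}; see~\cite{AUU} for an algorithm with this
rate. Solving for each point from scratch takes
$O(\sqrt\nu\log(\nu/\eps))$ steps with a $\nu$-self-concordant
barrier~\cite{NN}. For $m=2$, Daskalakis, Diakonikolas and
Yannakakis~\cite{DDY} compared the number of weighted sums solved with
the size $N(\eps)$ of a smallest approximation, and proved that no
algorithm keeps this ratio bounded. Lower bounds for interior-point
methods such as those of~\cite{AGV,ZLY} concern one objective and
iterates that stay near the central path.

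In this work, we obtain matching upper and lower bounds for the total
work. Our main result, Theorem~\ref{T:two}, concerns two objectives.
Fix \emph{any} convex Pareto curve and consider all problems which have
this curve as their frontier. The number of barrier evaluations that is
necessary and sufficient for them is, up to absolute constants,
\begin{equation}\label{eq:law}
  \sqrt\nu\,\big(N(\eps)+N(2\eps)+N(4\eps)+\cdots\big),
\end{equation}
where the sum runs over tolerances not exceeding one. The lower bound
holds for methods designed for that particular curve. The upper bound
is attained by a simple sweep of the weights, which knows nothing about
the curve. Thus, in contrast with the situation in~\cite{DDY}, one
method is optimal within a constant factor for every frontier once we
count Newton steps. Formula~\eqref{eq:law} also tells how much warm
starts can save: a logarithmic factor on a circular arc, but only a
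constant factor on a fixed polygon.

Our second result, Theorem~\ref{T:all}, shows that the worst-case cost
with $m$ objectives lies between $\sqrt\nu(c/\eps)^{(m-1)/2}$ and
$\sqrt\nu(C/\eps)^{(m-1)/2}$, with $c$ and $C$ independent of~$m$. So
the logarithm in the cost of independent solves can always be removed,
whereas the factor $\sqrt\nu$ per point cannot. To our knowledge, both
theorems are new. For a frontier with a single point,
\eqref{eq:law}~reduces to the familiar $\sqrt\nu\log(1/\eps)$. We claim
no priority for that scalar case; our subject is the way costs add up
along a frontier.

The paper is organized as follows. Section~\ref{sec:prob} describes the
problem and the computational model. Section~\ref{sec:met} presents the
auxiliary functions and two algorithms, which are analyzed in
Section~\ref{sec:conv}. In Section~\ref{sec:low}, we construct hard
problems with a prescribed frontier, and in Section~\ref{sec:opt} we use
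them to prove that both algorithms are optimal.
Section~\ref{sec:app} has two examples, and Section~\ref{sec:final}
discusses the scope of the results.

\section{The multicriteria problem and the barrier}\label{sec:prob}

We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean
norm, $u^+:=\max\{u,0\}$ and
$\Delta:=\{w\in\R^m_+:\inner we=1\}$. The letters $c$ and $C$ denote
positive absolute constants, which may change from line to line. The
notation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means
$a\lesssim b\lesssim a$. A convex body is a compact convex set with
nonempty interior.

Given a convex body $D\subset\R^n$ and an affine map
$f\colon\R^n\to\R^m$, with $m\ge2$ and $f(D)\subset[0,1]^m$, consider
\begin{equation}\label{eq:prob}
  \mbox{minimize } f(x)\quad\mbox{subject to } x\in D,
\end{equation}
in the Pareto sense. As usual for interior-point methods, nonlinear
convex objectives are covered, after scaling, by minimizing $y$ over
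$\{(x,y):x\in D,\ f(x)\le y\le e\}$. The \emph{upper image} is
$U:=f(D)+\R^m_+$. Its minimal points form the \emph{Pareto frontier},
and each of these two sets determines the other. For $w\in\R^m_+$, let
$v(w):=\min_{y\in U}\inner wy$.

\begin{definition}
A finite set $X\subset D$ is an \emph{$\eps$-solution}
of~\eqref{eq:prob} if, for every $w\in\Delta$, some $x\in X$ satisfies
$\inner w{f(x)}\le v(w)+\eps$. We denote by $N(\eps)$ the least
cardinality of an $\eps$-solution, and set
\[
  L(\eps):=\sum_{j\ge0,\ 2^j\eps\le1}N(2^j\eps).
\]
\end{definition}

\noindent By separation, $X$ is an $\eps$-solution if and only if for
every $\hat x\in D$ there is $x$ in the convex hull of $X$ with
$f(x)\le f(\hat x)+\eps e$. This is the additive form of the convex
Pareto sets of~\cite{DY}. Both $N$ and $L$ depend only on $U$, and
$L(\eps)\ge\log_2(1/\eps)$.

\subsection{Self-concordant barriers}

Let $\psi\colon\inte D\to\R$ be a $C^3$ function with positive definite
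Hessian, which tends to $+\infty$ at the boundary. Put
$\|\xi\|_x:=\inner{\nabla^2\psi(x)\xi}{\xi}^{1/2}$, with dual norm
$\|\cdot\|_x^*$. The function is \emph{self-concordant} if
$|\psi'''(x)[\xi,\xi,\xi]|\le2\|\xi\|_x^3$ for all $x$ and $\xi$. Its
\emph{Newton decrement} is $\lambda(\psi,x):=\|\nabla\psi(x)\|_x^*$. A
self-concordant $B$ with $\lambda(B,\cdot)^2\le\nu$, where $\nu\ge1$,
is a \emph{$\nu$-barrier} for $D$, and its minimizer $x^0$ is its
\emph{center}. We use the following facts; see~\cite[Chapter~4]{Nes}
and~\cite[Chapter~2]{NN}. Here $\psi$ is self-concordant, $x^*$ is its
minimizer and $\lambda=\lambda(\psi,x)$.

\begin{itemize}
\item[(F1)] If $\|\xi\|_x<1$, then $x+\xi\in\inte D$, and the norms at
$x$ and $x+\xi$ differ by a factor of at most $1/(1-\|\xi\|_x)$. In
particular, an affine function $a\ge0$ on $D$ satisfies
$|\inner{\nabla a}\xi|\le a(x)\|\xi\|_x$ for all $\xi$.
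\item[(F2)] We have $\psi(x)-\psi(x^*)\ge\lambda-\log(1+\lambda)$. If
$\lambda<1$, then $\psi(x)-\psi(x^*)\le-\lambda-\log(1-\lambda)$ and
$\|x-x^*\|_x\le\lambda/(1-\lambda)$, and a Newton step from $x$ gives
an interior point with decrement at most $\lambda^2/(1-\lambda)^2$. So
one step takes a decrement of at most $1/4$ to one of at most $1/9$.
\item[(F3)] For a $\nu$-barrier $B$ and $x'\in D$, we have
$\inner{\nabla B(x)}{x'-x}\le\nu$ and $\|x'-x^0\|_{x^0}\le3\nu$.
\item[(F4)] Every planar convex body has a $\theta_0$-barrier, where
$\theta_0$ is an absolute constant.
\end{itemize}

\begin{lemma}\label{L:gap}
Let $B$ be a $\nu$-barrier and $g\colon\R^n\to\R$ a smooth convex
function such that $\psi=g+B$ is self-concordant. Then
$g(x^*)\le\min_Dg+\nu$, and $g(x)\le\min_Dg+2\nu$ whenever
$\lambda(\psi,x)\le1/4$.
\end{lemma}

\begin{proof}
The first assertion follows from $\nabla g(x^*)=-\nabla B(x^*)$ and
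(F3). For the second, (F1) and (F2) give $\|x-x^*\|_{x^*}\le1/2$ and
$\psi(x)-\psi(x^*)\le1/2$. Since $\nabla^2B\preceq\nabla^2\psi$, we get
$B(x^*)-B(x)\le\inner{\nabla B(x^*)}{x^*-x}\le\sqrt\nu/2$. Hence
$g(x)-g(x^*)\le\nu$.
\end{proof}

\subsection{The computational model}

An \emph{instance} consists of problem~\eqref{eq:prob}, a $\nu$-barrier
$B$ for $D$, and an oracle. Called at $x\in\inte D$, the oracle returns
the germ of $B$ at $x$, and thus all its derivatives. Called at
$x\notin\inte D$, it returns a closed half-space of its choice which
contains $D$ and does not have $x$ in its interior. A \emph{method} is
given $f$, $\nu$, $\eps$ and the center $x^0$. It may call the oracle
anywhere, use randomness, compute without restrictions, and output
points at which it made no call.

\begin{definition}
The \emph{complexity} of a class of instances is the least $Q$ such
that some method, making at most $Q$ calls, returns an $\eps$-solution
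with probability at least $1/2$ on each instance of the class. We write
$Q_m(\nu,\eps)$ for the complexity of all instances with $m$
objectives, and $Q(U,\nu,\eps)$ for that of the instances with upper
image $U$.
\end{definition}

\noindent Note that the methods competing for $Q(U,\nu,\eps)$ know the
frontier. They only have to find feasible points that realize it.

\section{Two barrier-type methods}\label{sec:met}

\subsection{Auxiliary functions}

We use the linear functions $\inner w\cdot$, with $w\in\R^m_+$, and the
exponential ones
\[
  \Phi_\sigma(u):=\sum_{i=1}^m\sigma_i^2\exp(u_i),\qquad\sigma\in\R^m_+.
\]
Let $\psi_\sigma:=\Phi_\sigma\circ f+B$. The reason for writing the
coefficients as squares is that $\sigma$ can then move a fixed distance
per Newton step, whatever the problem is.

\begin{lemma}\label{L:step}
The function $\psi_\sigma$ is self-concordant. If
$\lambda(\psi_\sigma,x)\le1/9$ and $\|\sigma'-\sigma\|\le1/30$, then
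$\lambda(\psi_{\sigma'},x)\le1/4$.
\end{lemma}

\begin{proof}
Fix $x$ and a direction $\xi$, and let $a$ be the norm of $\xi$ induced
by $B$. By (F1), applied to $f_i$ and $1-f_i$, we have
$|\inner{\nabla f_i}\xi|\le a/2$. Put
$b_i:=\exp(f_i(x)/2)\inner{\nabla f_i}\xi$, so that $|b_i|\le a$. The
norm of $\xi$ induced by $\psi_\sigma$ is
$n_\sigma:=(a^2+\sum_i\sigma_i^2b_i^2)^{1/2}$. The third derivative is
bounded by $2a^3+\frac a2\sum_i\sigma_i^2b_i^2\le2n_\sigma^3$, which
proves the first assertion.

With $\eta=1/30$, the triangle inequality gives
$n_\sigma\le(1+\eta)n_{\sigma'}$. Moreover,
\[
  |\inner{\nabla\psi_{\sigma'}(x)-\nabla\psi_\sigma(x)}\xi|
  =\Big|\sum_i(\sigma_i'-\sigma_i)\exp(f_i(x)/2)(\sigma_i'+\sigma_i)b_i\Big|
  \le\sqrt3\,\eta\,(n_{\sigma'}+n_\sigma).
\]
Therefore
$\lambda(\psi_{\sigma'},x)\le(1+\eta)/9+\sqrt3\,\eta(2+\eta)<1/4$.
\end{proof}

\subsection{The algorithms}

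Both methods start at the center $x^0$ and return their iterates.

\begin{algorithm}\label{A:sweep}
The sweep, for $m=2$:\\
Let $t:=2\nu/\eps$. The weights start at $w^0=0$, run along the segment
to $(t,0)$, and then along the segment to $(0,t)$. At iteration $k$,
let $w^{k+1}$ be the farthest point ahead on the current segment such
that, in the norm induced by $B$,
\begin{equation}\label{eq:rule}
  \Big\|\sum_i(w_i^{k+1}-w_i^k)\nabla f_i\Big\|^*_{x^k}\le\frac18.
\end{equation}
Obtain $x^{k+1}$ from $x^k$ by one Newton step for
$\inner{w^{k+1}}{f}+B$.
\end{algorithm}

For $j\ge1$, let $S_j$ be a maximal $\sqrt\nu$-separated subset of
$\{\sigma\in\R^m_+:\|\sigma\|=2^j\sqrt\nu\}$. The closed balls of radius
$\sqrt\nu$ around its points cover this connected set. Hence $S_j$ has
a spanning tree whose edges have length at most $2\sqrt\nu$.

\begin{algorithm}\label{A:tour}
The tour, for $m\ge2$:\\
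Form a polygonal path starting at the origin. Its stage $j=1,2,\dots$
goes straight to a point of $S_j$ and then walks around the spanning
tree, using each edge twice. Cut each segment into the fewest equal
pieces of length at most $1/30$, obtaining points
$\sigma^0=0,\sigma^1,\sigma^2,\dots$ Obtain $x^{k+1}$ from $x^k$ by one
Newton step for $\psi_{\sigma^{k+1}}$.
\end{algorithm}

Some comments are in order.

\begin{enumerate}[leftmargin=*]
\item By (F2), Lemma~\ref{L:step} and $1/9+1/8<1/4$, every iterate of
either method is strictly feasible and has decrement at most $1/9$ for
its own subproblem. Each iteration makes one oracle call.

\item The subproblems are equivalent to those of MBM with the
vector-valued barrier $Be$. For $w\ne0$, the function
$\inner w{f+\tau Be}$ equals $\inner wf+B$ if $\tau=1/\inner we$. For
$\sigma\neq0$, the minimizer $x^*$ of $\psi_\sigma$ is a stationary
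point of the convex function $\Phi_\sigma(f+\tau Be)$ if
$\tau=1/\Phi_\sigma(f(x^*))$. With $\sigma_i^2=\exp(\omega_i)$, the
functions $\log\Phi_\sigma$ are smooth versions of the family
$\max_i\{u_i+\omega_i\}$ considered in~\cite{FGR}.

\item Each method needs only its latest iterate. The parameters of the
tour depend on $m$ and $\nu$ alone, and not on the problem or
on~$\eps$.

\item Rule~\eqref{eq:rule} is the classical short-step rule~\cite{NN},
and counting such steps amounts to estimating a length in the metric of
the barrier~\cite{NT}. The use of curved auxiliary functions on a
spherical net adapts the idea of Dudley~\cite{Dud} and of Bronshtein
and Ivanov~\cite{BI}.
\end{enumerate}

\section{Convergence analysis}\label{sec:conv}

\subsection{Any number of objectives}

\begin{theorem}\label{T:tour}
For every $\eps\in(0,1]$, Algorithm~\ref{A:tour} produces an
$\eps$-solution within $\sqrt\nu\,(C/\eps)^{(m-1)/2}$ iterations.
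Moreover, all accumulation points of $\{x^k\}$ are weak Pareto optima,
and every point of the frontier is an accumulation point of
$\{f(x^k)\}$.
\end{theorem}

\begin{proof}
For $|d|\le1$ we have $\exp(d)-1\ge d+d^2/3$. So, for real $a$ and $b$,
\begin{equation}\label{eq:elem}
  a^2d-b^2(\exp(d)-1)\le(a-b)^2d+2(a-b)bd-(bd)^2/3\le4(a-b)^2.
\end{equation}
Let $w\in\Delta$, and let $y$ minimize $\inner w\cdot$ on $f(D)$. Put
$\sigma_i^2:=tw_i\exp(-y_i)$, where $t$ is chosen so that
$\|\sigma\|=2^j\sqrt\nu$. Then $t\ge4^j\nu$. Take $\sigma'\in S_j$ with
$\|\sigma'-\sigma\|\le\sqrt\nu$, and let $y'$ be the image of the
corresponding iterate. Apply~\eqref{eq:elem} to
$(a,b,d)=(\sigma_i,\sigma_i',y_i'-y_i)$, multiply by $\exp(y_i)\le3$
and add. By Lemma~\ref{L:gap},
\[
  t\inner w{y'-y}\le\Phi_{\sigma'}(y')-\Phi_{\sigma'}(y)
  +12\|\sigma-\sigma'\|^2\le14\nu.
\]
Thus stage $j$ yields a $(14\cdot4^{-j})$-solution.

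The open balls of radius $\sqrt\nu/2$ around the points of $S_j$ are
disjoint and lie in a spherical shell. Comparing volumes,
\[
  |S_j|\le(2^{j+1}+1)^m-(2^{j+1}-1)^m\le2m(3\cdot2^j)^{m-1}
  \le(12\cdot2^j)^{m-1}.
\]
The first segment of stage $j$ has length at most $2^{j+1}\sqrt\nu$.
Hence the first $j$ stages take at most $C\sqrt\nu(12\cdot2^j)^{m-1}$
iterations. The least $j$ with $14\cdot4^{-j}\le\eps$ gives the stated
bound.

Finally, $\|\sigma^k\|\to\infty$. If $x^k\to\bar x$ and
$\sigma^k/\|\sigma^k\|\to\bar\sigma$ along a subsequence, then $\bar x$
minimizes $\Phi_{\bar\sigma}\circ f$ on $D$, by Lemma~\ref{L:gap}. So
$\bar x$ is a weak Pareto optimum. Every unit vector of $\R^m_+$ occurs
as such a $\bar\sigma$. When $w>0$, the point $y$ above is the unique
minimizer of the strictly convex $\Phi_\sigma$ on $f(D)$, since
$\nabla\Phi_\sigma(y)=tw$. Hence it is an accumulation point of
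$\{f(x^k)\}$. The minimizers of positive weighted sums are dense in the
frontier of a compact convex set~\cite{ABB}, which ends the proof.
\end{proof}

\subsection{Two objectives}\label{sec:plane}

Call $U\subset\R^2$ \emph{normalized} if $U=P+\R^2_+$ for a nonempty
compact convex set $P\subset[0,1/2]^2$. Halving $f$ always achieves
this. In the coordinates $y=(h+s,h-s)$, the set $U$ is the epigraph
$\{h\ge\varphi(s)\}$ of a convex function $\varphi\colon\R\to\R$, with
slope $-1$ for $s<-1/4$ and slope $1$ for $s>1/4$. Thus
$\mu:=\varphi''$ is a measure of mass $2$ on $[-1/4,1/4]$. The weights
in $\Delta$ are
\[
  w(p):=\Big(\frac{1-p}2,\frac{1+p}2\Big),\quad p\in[-1,1],
  \qquad\mbox{and}\qquad\inner{w(p)}y=h-ps.
\]
For an interval $I$ with endpoints $a<b$, let $\chi_I$ be the affine
function that agrees with $\varphi$ at $a$ and $b$. Define the concave
function $g_I:=\chi_I-\varphi$ and the \emph{depth} $d(I):=\max g_I$.
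For $s\in I$,
\begin{equation}\label{eq:green}
  g_I(s)=\int_{(a,b)}\frac{(\min\{s,u\}-a)(b-\max\{s,u\})}{b-a}\,d\mu(u).
\end{equation}
The depth is continuous in $(a,b)$ and monotone under inclusion.
By~\eqref{eq:green}, $d(I)\le|I|\mu(I)/4\le|I|/2$ and
$d([-1/2,1/2])\ge1/4$. Taking convex hulls, and interpolating, we also
see the following.
\begin{itemize}
\item[(N1)] There is a convex piecewise affine $\varphi_\delta$, with
at most $N(\delta)$ breakpoints, such that
$\varphi\le\varphi_\delta\le\varphi+\delta$.
\item[(N2)] If $[-1/2,1/2]$ is divided into $k$ intervals of depth at
most $\delta$, then $N(\delta)\le k+1$.
\end{itemize}

\begin{lemma}\label{L:cover}
Let $0<\eps<1/8$ and $s_0:=-1/2$. As long as $s_i<1/2$, let $r_i$ be
the largest $r$ with $d([s_i-r,s_i+r])\le2\eps$, and put
$s_{i+1}:=s_i+r_i/2$. This produces at most $CL(\eps)$ intervals
$[s_i,s_{i+1}]$.
\end{lemma}

\begin{proof}
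We have $2\eps\le r_i<1$. Endow the set of intervals $[a,b]$ with the
measure $da\,db/(b-a)^2$. Those with midpoint in $(s_i,s_{i+1})$ and
radius in $(3r_i/2,2r_i)$ form a set of measure $1/24$. They contain
$[s_i-r_i,s_i+r_i]$ in their interior, so their depth lies in
$(2\eps,2]$. These sets are disjoint for different $i$, and
$(2\eps,2]$ is covered by the ranges $(2\delta,4\delta]$ with
$\delta=2^j\eps\le1$. It is therefore enough to show that the intervals
with depth in $(2\delta,4\delta]$ have measure at most
$N(\delta)\log4$.

Let $I$ be such an interval. The piecewise affine function
$\chi_I-\varphi_\delta$ is nonpositive at the endpoints of $I$ and
exceeds $\delta$ somewhere in $I$. Hence $g_I(z)\in(\delta,4\delta]$
for a breakpoint $z\in\inte I$ of $\varphi_\delta$. Fix $z$, and write
$a=z-\kappa l$ and $b=z+(1-\kappa)l$, with $0<\kappa<1$ and $l>0$. The
measure becomes $d\kappa\,dl/l$, and
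\[
  g_I(z)=(1-\kappa)\varphi(z-\kappa l)+\kappa\varphi(z+(1-\kappa)l)-\varphi(z).
\]
This is convex in $l$ and vanishes at $l=0$, so its quotient by $l$ is
nondecreasing. For fixed $\kappa$, any two values of $l$ with
$g_I(z)\in(\delta,4\delta]$ thus have ratio at most $4$. Each
breakpoint contributes measure at most $\log4$.
\end{proof}

\begin{theorem}\label{T:sweep}
If $U$ is normalized and $0<\eps<1/8$, then Algorithm~\ref{A:sweep}
returns an $\eps$-solution after at most $C\sqrt\nu\,L(\eps)$
iterations.
\end{theorem}

\begin{proof}
Every $w\in t\Delta$ lies between some $w^k$ and $w^{k+1}$, and then
$\inner wf+B$ has decrement less than $1/4$ at $x^k$. By
Lemma~\ref{L:gap}, $\inner w{f(x^k)}\le v(w)+2\nu$. Dividing by $t$
shows that the iterates form an $\eps$-solution.

Let $x(w)$ minimize $\inner wf+B$, and define
\[
  J(w,w'):=\inner{w'-w}{f(x(w))-f(x(w'))}.
\]
This is the optimality gap of $x(w)$ for $\inner{w'}f+B$ plus that of
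$x(w')$ for $\inner wf+B$, so $J\ge0$. Along a segment of weights, $J$
is therefore the product of the increments of two nondecreasing
functions. By the Cauchy--Schwarz inequality, $\sqrt J$ is
superadditive along the segment.

Suppose that equality holds in~\eqref{eq:rule}, as it does except
possibly at the end of a segment. Since
$\|x^k-x(w^k)\|_{x^k}\le1/8$, fact (F1) shows that
$\inner{w^{k+1}}f+B$ has decrement at least $7/64>1/10$ at $x(w^k)$. By
(F2), $J(w^k,w^{k+1})\ge0.1-\log1.1>1/225$. Consequently, at most
$15\sqrt{J(w,w')}+C$ steps meet a piece $[w,w']$ of either segment. It
remains to cover the two segments by $CL(\eps)$ pieces with
$J\lesssim\nu$.

Cut the first segment at $w_1=\nu,2\nu,4\nu,\dots$ On the first piece,
$J\le\nu$ because $0\le f_1\le1$. On the others, $J\le\nu$ because
$f_1(x(w))-\min_Df_1\le\nu/w_1$. The number of pieces is at most
$3+\log_2(1/\eps)\lesssim L(\eps)$.

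On the second segment, let $s(p)\in[-1/2,1/2]$ be the $s$-coordinate of
$f(x(tw(p)))$. Then $J(tw(p),tw(p'))=t(p'-p)(s(p')-s(p))$, and
$s(\cdot)$ is continuous and nondecreasing. By Lemma~\ref{L:gap},
\begin{equation}\label{eq:subgr}
  \varphi(s')\ge\varphi(s(p))+p(s'-s(p))-\eps\qquad\mbox{for all }s'\in\R.
\end{equation}
Take as pieces the nonempty sets $\{p:s(p)\in[s_i,s_{i+1}]\}$, with
$s_i$ as in Lemma~\ref{L:cover}. On $I=[s_i-r_i,s_i+r_i]$ we have
$\chi_I-2\eps\le\varphi\le\chi_I$. For $p$ in the $i$-th piece,
\eqref{eq:subgr} with $s'=s(p)\pm r_i/2\in I$ shows that $p$ is within
$6\eps/r_i$ of the slope of $\chi_I$. On this piece, then,
$J\le t(12\eps/r_i)(r_i/2)=12\nu$.
\end{proof}

\section{Hard problems with a prescribed frontier}\label{sec:low}

Let $Y\subset[0,1]^m$ be a convex body, let $G$ be a $\theta$-barrier
for $Y$ with center $y^0$, and let $U:=Y+\R^m_+$.

\begin{definition}
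Consider a nonempty finite family of functions
\[
  a_\alpha(y):=\frac{\inner{w_\alpha}y-v(w_\alpha)}{\delta_\alpha},
  \qquad w_\alpha\in\Delta,\quad\delta_\alpha\ge2\eps,\quad\alpha\in\cA.
\]
The \emph{cap} of $\alpha$ is $K_\alpha:=\{y\in Y:a_\alpha(y)\le1\}$,
and its \emph{core} is $\{y\in Y:a_\alpha(y)\le49/50\}$. Write
$\alpha\prec\beta$ if $K_\beta$ lies in the core of $\alpha$, and let
$j(\beta)$ be the number of such $\alpha$. The family is an
\emph{$\eps$-cap system} if:
\begin{itemize}
\item[(C1)] no cap contains $y^0$;
\item[(C2)] for $\alpha\ne\beta$, either
$K_\alpha\cap K_\beta=\emptyset$, or $\alpha\prec\beta$, or
$\beta\prec\alpha$;
\item[(C3)] if $\alpha\prec\beta$, the oscillation of $a_\alpha$ on
$K_\beta$ is at most $2^{j(\alpha)-j(\beta)}$.
\end{itemize}
\end{definition}

\noindent By (C1), each core is a proper subset of its cap. So $\prec$
is a strict order, and the caps containing a given point form a chain.
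The image of any $\eps$-solution of a problem with $f(D)=Y$ meets every
core.

We will hide about $\sqrt{\nu/\theta}$ constraints in each cap, in such
a way that they are discovered essentially one at a time. Chains of
hidden constraints go back to Nemirovski and Yudin~\cite{NY}. The task
here is to do this in all caps at once, without changing the image $Y$,
and with a barrier parameter that does not grow with the number of
caps.

\subsection{The feasible sets and their barriers}

Fix an $\eps$-cap system and an integer $T\ge6$. Put $\Lambda:=500T$,
$q:=10T\Lambda$, and
\[
  u_{\alpha k}(y):=\Lambda(1-a_\alpha(y))-6k\quad(k=1,\dots,T),\qquad
  b_\alpha:=\frac1q\sum_{k=1}^Tu_{\alpha k}^+.
\]
We have $u_{\alpha k}<-6$ on $Y\setminus K_\alpha$ and
$u_{\alpha k}\ge4$ on the core of $\alpha$. So, by (C2),
\begin{equation}\label{eq:one}
  \mbox{at each $y\in Y$, at most one pair $(\alpha,k)$ has }
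  -2<u_{\alpha k}(y)<4.
\end{equation}
On $Y$, we have $0\le b_\alpha\le1/10$, and $b_\alpha$ is a
$(1/10)$-Lipschitz function of $a_\alpha$. Define recursively
\[
  R_\beta:=1-\sum_{\alpha\prec\beta}\rho_\alpha b_\alpha,\qquad
  \rho_\beta:=\min_{K_\beta}R_\beta.
\]
If $\alpha$ immediately precedes $\beta$, then
$\rho_\beta\ge\frac9{10}\rho_\alpha$. Hence all $\rho_\beta$ are
positive, and (C3) gives
\begin{equation}\label{eq:budget}
  R_\beta(y)\le\rho_\beta\Big(1+\frac1{10}\sum_{i\ge1}\Big(\frac59\Big)^i\Big)
  \le2\rho_\beta\qquad\mbox{for }y\in K_\beta.
\end{equation}
Also, $1-\sum_\alpha\rho_\alpha b_\alpha(y)>0$ on $Y$. Indeed, this
quantity equals $1$ outside the caps, and it is at least
$\frac9{10}\rho_\beta$ if $K_\beta$ is the smallest cap containing~$y$.

Now give each pair $(\alpha,k)$ a \emph{label}
$\pi(\alpha,k)\in\{1,\dots,q\}$, with repetitions allowed. Let
\begin{gather*}
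  \ell_i(y):=\sum_{\pi(\alpha,k)=i}\rho_\alpha u_{\alpha k}(y)^+,
  \qquad f(y,z):=y,\\
  D_\pi:=\Big\{(y,z)\in Y\times\R^q:\ z_i\ge\ell_i(y)\mbox{ for all }i,
  \ \ \sum_iz_i\le q\Big\}.
\end{gather*}
Since $\sum_i\ell_i=q\sum_\alpha\rho_\alpha b_\alpha<q$ on $Y$, the set
$D_\pi$ is a convex body and $f(D_\pi)=Y$.

To deal with the kinks of $\ell_i$, fix once and for all a convex
$C^\infty$ function $\gamma$ with $\gamma(u)=(-u)^+$ for $|u|\ge1$.
Then $-1\le\gamma'\le0$, $\gamma(u)\ge(-u)^+$ and $0<\gamma(0)\le1/2$.
For $p>u^+$, let
\[
  \Psi(p,u):=-\log p-\log(p-u)+\log(p+\gamma(u)).
\]
Observe that
\begin{equation}\label{eq:omega}
  p+\gamma(u)\ge\max\{p,\ p-u,\ \gamma(0)\}.
\end{equation}
Thus $\Psi(p,u)\ge-\log(p-u^+)$, and equality holds if $|u|\ge1$. With
$A:=4\Lambda^2/\gamma(0)^2$, define on $\inte D_\pi$
\[
  F_\pi(y,z):=A\,G(y)-\log\Big(q-\sum_iz_i\Big)+\sum_{i=1}^qF_i(y,z).
\]
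Here $F_i:=-\log(z_i-\ell_i(y))$, unless $|u_{\alpha k}(y)|<2$ for a
pair with label $i$. In that case,
\[
  F_i:=\Psi(p,u)-\log\rho_\alpha,\qquad u=u_{\alpha k}(y),\qquad
  p=u^++\frac{z_i-\ell_i(y)}{\rho_\alpha}.
\]
The two formulas agree where $1\le|u|<2$.

\begin{lemma}\label{L:barrier}
There are absolute constants $C_0$ and $C_1$ such that, for every
$\pi$, the function $C_0F_\pi$ is a $(C_1\theta T^2)$-barrier for
$D_\pi$, with center $(y^0,\frac q{q+1}e)$.
\end{lemma}

\begin{proof}
The lower bound on $\Psi$ shows that $F_\pi$ tends to $+\infty$ at the
boundary. Fix an interior point. By~\eqref{eq:one}, near this point
$F_\pi$ is, up to a constant, the sum of $AG$, of negative logarithms
of affine functions, and of at most one term $\Psi(p,u)$. In that term
$p$ and $u$ are affine, since the only kink of $\ell_i/\rho_\alpha$
cancels with $u^+$. In particular, $F_\pi$ is $C^3$.

Let dots denote derivatives in a fixed direction $(\dot y,\dot z)$. For
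the term $\Psi$, if it is present, put $\omega:=p+\gamma(u)$,
$\xi_1:=\dot p/p$, $\xi_2:=(\dot p-\dot u)/(p-u)$ and
$\xi_3:=\dot\omega/\omega$. Then
\begin{align*}
  \dot\Psi&=\xi_3-\xi_1-\xi_2,\qquad
  \ddot\Psi=\xi_1^2+\xi_2^2-\xi_3^2+\gamma''\dot u^2/\omega,\\
  \dddot\Psi&=2(\xi_3^3-\xi_1^3-\xi_2^3)
  -3\xi_3\gamma''\dot u^2/\omega+\gamma'''\dot u^3/\omega.
\end{align*}
Since $\dot\omega=\dot p+\gamma'\dot u=(\dot p-\dot u)+(1+\gamma')\dot u$,
inequality~\eqref{eq:omega} yields
$|\xi_3|\le\min\{|\xi_1|,|\xi_2|\}+|\dot u|/\gamma(0)$. Hence
\[
  \xi_3^2\le\frac34(\xi_1^2+\xi_2^2)+\frac{3\dot u^2}{\gamma(0)^2}
  \le\frac34\big(\xi_1^2+\xi_2^2+A\|\dot y\|_y^2\big).
\]
Here $\|\cdot\|_y$ is the norm induced by $G$, and we used
$|\dot u|\le\Lambda\|\dot y\|_y$, which follows from (F1) and
$a_\alpha(y)\le1$.

Let $E^2$ be the sum of $A\|\dot y\|_y^2$ and of the squared
logarithmic derivatives of all the affine functions under the
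logarithms, including $p$ and $p-u$. There are at most $q+2$ of these,
and $E>0$ for a nonzero direction. The derivatives of $\gamma$ are
bounded by absolute constants, so the above estimates give
\[
  \ddot F_\pi\ge E^2/4,\qquad|\dddot F_\pi|\le CE^3,\qquad
  |\dot F_\pi|\le C(A\theta+q)^{1/2}E.
\]
As $A\theta+q\lesssim\theta T^2$, a suitable constant multiple of
$F_\pi$ is a barrier as stated. Finally, by (C1), $F_i=-\log z_i$ for
all $i$ when $y$ is near $y^0$. So the gradient vanishes at
$(y^0,\frac q{q+1}e)$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{T:low}
If $Y$ has an $\eps$-cap system indexed by $\cA$ and $\nu\ge C\theta$,
then
\[
  Q(U,\nu,\eps)\ge c\sqrt{\nu/\theta}\;|\cA|.
\]
\end{theorem}

\begin{proof}
Take $T:=\lfloor(\nu/(C_1\theta))^{1/2}\rfloor\ge6$, and draw the labels
independently and uniformly. By Lemma~\ref{L:barrier}, the input of the
method does not depend on them. Order the pairs linearly, so that
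$(\alpha,k)$ comes before $(\beta,l)$ whenever $\alpha\prec\beta$.

Given a point $(y,z)$ with $y\in Y$, its \emph{residuals} are initially
$z_1,\dots,z_q$. Going through the pairs in order, the pair
$(\alpha,k)$ subtracts $\rho_\alpha u_{\alpha k}(y)^+$ from the residual
with index $\pi(\alpha,k)$. Suppose that $\sum_iz_i\le q$, that
$u_{\alpha k}(y)\ge4$, and that the residuals are nonnegative just
before the pair $(\alpha,k)$. By~\eqref{eq:budget}, their sum is then
at most $qR_\alpha(y)\le2q\rho_\alpha$, so at most $q/2$ of them reach
$4\rho_\alpha$. In this situation,
\begin{equation}\label{eq:half}
  \mbox{at least half of the values of $\pi(\alpha,k)$ make a residual
  negative.}
\end{equation}

We now specify the oracle. If a queried point $(y,z)$ violates one of
the conditions $y\in\inte Y$, $z>0$, $\sum_iz_i<q$, the oracle returns a
corresponding half-space, which does not depend on $\pi$. Otherwise, it
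visits in order the pairs with $u_{\alpha k}(y)>-2$, \emph{uncovers}
their labels, and stops as soon as a residual, say the $i$-th one, is
nonpositive. In that case it returns the half-space
\[
  \Big\{(y',z'):z_i'\ge\sum\rho_\alpha u_{\alpha k}(y')\Big\}\supset D_\pi,
\]
where the sum is over the visited pairs with label $i$ and
$u_{\alpha k}(y)>0$. If it does not stop, the point is interior, and it
returns the germ of $C_0F_\pi$. Unvisited pairs have $u_{\alpha k}<-1$
nearby and do not affect this germ. In all cases the answer is
determined by the uncovered labels, which we also disclose to the
method. Given the history, the other labels remain independent and
uniform.

By~\eqref{eq:one}, all pairs visited in a call, except possibly one,
have $u_{\alpha k}(y)\ge4$. By~\eqref{eq:half}, each of these whose
label is new stops the oracle with conditional probability at least
$1/2$. Thus a call uncovers at most $3$ new labels in expectation.
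Suppose that the method makes at most $T|\cA|/24$ calls, and let $W$ be
the number of labels still covered at the end. By Markov's inequality,
$W\ge T|\cA|/2\ge3$ with probability at least $3/4$.

Condition on the history and on the output $X$. If $f(X)$ misses a
core, the method fails. Otherwise, choose for each $\alpha$ a point
$x_\alpha\in X$ whose image is in the core of $\alpha$, and uncover the
remaining labels in order. Success requires $x_\alpha\in D_\pi$. So
$x_\alpha$ must satisfy $\sum_iz_i\le q$ and have nonnegative residuals
before and after each pair $(\alpha,k)$. By~\eqref{eq:half}, each of the
$W$ labels passes this test with conditional probability at most $1/2$.
The probability of success is therefore at most $1/4+2^{-3}<1/2$. This
is an average over $\pi$, so the same bound holds for some $\pi$.
\end{proof}

\section{Optimality of the methods}\label{sec:opt}

It remains to find large cap systems.

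\subsection{Every biobjective frontier}

We return to the notation of Section~\ref{sec:plane}, with $U$
normalized. Call a family of closed intervals \emph{well nested} if any
two members are disjoint, or one of them lies in the other, say $I$, at
distance at least $|I|/48$ from the endpoints of $I$. Optimal
approximations at different tolerances need not fit together in this
way. The next lemma shows that we can impose it at the price of a
constant factor. It uses adaptive dyadic subdivision, in the manner of
Birman and Solomyak~\cite{BS}.

\begin{lemma}\label{L:nest}
For $0<\eps<1/8$, there is a well nested family of at least $cL(\eps)$
subintervals of $[-3/2,3/2]$, each of depth at least $2\eps$.
\end{lemma}

\begin{proof}
Consider the half-open dyadic subintervals of $[-1/2,1/2)$, and put
$\Gamma(I):=|I|\mu(I)$. Both children of $I$ have
$\Gamma\le\Gamma(I)/2$, and one of them has $\Gamma\ge\Gamma(I)/4$. For
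$0<\delta\le2$, the intervals with $\Gamma\ge\delta$ thus form a finite
rooted tree $\cT(\delta)$, whose leaves have $\delta\le\Gamma<4\delta$.
Let $M(\delta)$ be its number of nodes. Each node of $\cT(\delta/2)$
other than the root has its parent in $\cT(\delta)$, so
$M(\delta/2)\le3M(\delta)$.

We first show that
\begin{equation}\label{eq:LM}
  L(\eps)\le16M(\eps/4)\le16\cdot3^5M(8\eps).
\end{equation}
Let $\cT(\delta)$ have $k(\delta)$ leaves. Their complement in
$[-1/2,1/2)$ has at most $k(\delta)+1$ components. It is partitioned
into \emph{tiles}, namely the dyadic intervals which are not nodes but
whose siblings are. The sibling of a tile contains a leaf. Hence, if a
tile is a left child, all later tiles of its component are shorter, and
if it is a right child, all earlier ones are shorter. So each component
consists of at most two runs of tiles with strictly monotone lengths.

Each tile $H$ has $\Gamma(H)<\delta$. We can thus split each run into
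blocks of consecutive tiles with $\sum\Gamma(H)<2\delta$, all but the
last having $\sum\Gamma(H)\ge\delta$. If $[a,b)$ is a block of an
increasing run, then $u-a\le2|H|$ for $u$ in a tile $H$ of the block.
By~\eqref{eq:green}, the block has depth at most
$2\sum\Gamma(H)<4\delta$. Decreasing runs are symmetric, and leaves
have depth less than $\delta$. Now (N2) gives
\[
  N(4\delta)\le6k(\delta)+\sum_{H\ \mathrm{tile}}\Gamma(H)/\delta.
\]
Add these inequalities for $\delta=2^j\eps/4\le1/4$. A node of
$\cT(\eps/4)$ is a leaf for at most two values of $\delta$. At most
$2M(\eps/4)$ intervals occur as tiles, and each contributes at most
$2$, since it occurs only for $\delta>\Gamma(H)$. This
proves~\eqref{eq:LM}.

Next, we extract the family from $\cT(8\eps)$. The \emph{triple} of a
node $I$ is the closed concentric interval of length $3|I|$.
By~\eqref{eq:green}, its depth is at least $\Gamma(I)/3\ge2\eps$. For
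$r=1,1/2,1/4,\dots$, let $V_r$ be the union of the triples of the nodes
of length $r$. Passing to parents, we see that
\begin{equation}\label{eq:margin}
  V_{r/2}+[-r/2,r/2]\subset V_r.
\end{equation}
Let $v_r:=|V_r|/r$, so that $M(8\eps)\le\sum_rv_r$. Let $c_r$ be the
number of components of $V_r$, and $c_r'$ the number of those with
length at most $24r$. Then $c_r\le c_r'+v_r/24$. Let $n_r$ count the
nodes of length $r$ whose triples do not meet $V_{r/2}$. The other
triples of that length lie within distance $3r$ of $V_{r/2}$, so
$|V_r|\le|V_{r/2}|+6rc_{r/2}+3rn_r$. That is,
\[
  v_r\le v_{r/2}/2+6c_{r/2}+3n_r.
\]
Adding over $r$ gives $\sum v_r\le12\sum c_r+6\sum n_r$, and therefore
\[
  M(8\eps)\le\sum_rv_r\le24\sum_rc_r'+12\sum_rn_r.
\]
By~\eqref{eq:margin}, the components counted by $\sum c_r'$ are
distinct and well nested, and each contains a triple. The triples
counted by $\sum n_r$ are disjoint when their lengths differ, and among
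those of the same length we can keep at least a quarter that are
pairwise disjoint. One of these two families has at least
$M(8\eps)/96$ members.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{T:two}
There are absolute constants $\nu_0,\eps_0,c,C>0$ such that, for every
normalized upper image $U\subset\R^2$, every $\nu\ge\nu_0$ and every
$0<\eps\le\eps_0$,
\[
  c\sqrt\nu\,L(\eps)\le Q(U,\nu,\eps)\le C\sqrt\nu\,L(\eps).
\]
Algorithm~\ref{A:sweep}, which does not depend on $U$, attains the
upper bound.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{T:sweep}. For the lower bound, let
$Y:=U\cap[0,1]^2$. It contains $[1/2,1]^2$ and satisfies $Y+\R^2_+=U$.
Take a barrier $G$ for $Y$ from (F4). For $w\in\Delta$, the function
$\inner w\cdot-v(w)$ is nonnegative on $Y$ and at least $1/2$ at $e$.
By (F1) and (F3), its value at $y^0$ is at least
$c_0:=1/(2+6\theta_0)$.

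Take the family of Lemma~\ref{L:nest}. The \emph{generation} of a
member is the number of other members that contain it. Members of the
same generation are disjoint, and lengths shrink by a factor of at most
$23/24$ at each inclusion. So only boundedly many members have length
at least $2c_0$, and we discard them. If $\eps_0$ is small enough, at
least half of the family remains, because $L(\eps)\ge\log_2(1/\eps)$.
Of the rest, keep a largest class of generations modulo $110$. We still
have at least $cL(\eps)$ intervals, all with $2\eps\le d(I)<c_0$.

To each of them we associate $w_I:=w(p)$, where $p$ is the slope of
$\chi_I$, and $\delta_I:=d(I)$. Then
\[
  a_I(y)=1-\frac{\chi_I(s)-h}{d(I)},\qquad
  K_I\subset\{y:s\in I,\ \varphi(s)\le h\le\chi_I(s)\}.
\]
Condition (C1) follows from $d(I)<c_0$, and disjoint intervals have
disjoint caps. Let $I'\subset I$ be distinct members. By concavity, on
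$I'$ the function $g_I$ is at least $d(I)/48$ and has Lipschitz
constant at most $48d(I)/|I|$. For $y\in K_{I'}$,
\[
  \min_{I'}g_I\le\chi_I(s)-\chi_{I'}(s)\le\chi_I(s)-h\le g_I(s)
  \le\max_{I'}g_I.
\]
Hence $a_I\le47/48<49/50$ on $K_{I'}$, which gives (C2). Moreover, with
$i:=j(I')-j(I)\ge1$, the oscillation of $a_I$ on $K_{I'}$ is at most
\[
  48|I'|/|I|\le48(23/24)^{110i}\le48\cdot96^{-i}\le2^{-i},
\]
which is (C3). We conclude by Theorem~\ref{T:low}.
\end{proof}

\subsection{The worst case for any number of objectives}

\begin{theorem}\label{T:all}
There are absolute constants $c,C>0$ such that, for all $m\ge2$,
$\nu\ge Cm$ and $0<\eps<1/16$,
\[
  \sqrt\nu\,(c/\eps)^{(m-1)/2}\le Q_m(\nu,\eps)
  \le\sqrt\nu\,(C/\eps)^{(m-1)/2}.
\]
Algorithm~\ref{A:tour} attains the upper bound.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{T:tour}. Let $d:=m-1$, put
$\phi(s):=\|s-e/2\|^2/d$ for $s\in\R^d$, and define
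\[
  Y:=\{he+(s,0):s\in[0,1/2]^d,\ \phi(s)\le h\le1/2\}\subset[0,1]^m.
\]
The logarithmic barrier of these $2m$ linear or convex quadratic
inequalities is a $2m$-barrier. At its center $h-\phi(s)=1/2-h$, and so
$h-\phi(s)\ge1/8$. For $p\in[0,1/2]^d$, define $w_p\in\Delta$ by
$(w_p)_i:=(1-2p_i)/d$ for $i\le d$. On $Y$, we have
\[
  \inner{w_p}y-v(w_p)=h-\phi(s)+\|s-p\|^2/d.
\]
With $\delta_p:=2\eps$, the cap of $p$ misses the center and lies in
$\{\|s-p\|\le\sqrt{2d\eps}\}$. Let $p$ run over a maximal
$3\sqrt{d\eps}$-separated subset of $[0,1/2]^d$. The caps are then
disjoint, so they form an $\eps$-cap system. The unit ball of $\R^d$
has volume at most $(18/d)^{d/2}$, and hence there are at least
$2^{-d}(162\eps)^{-d/2}$ caps. Theorem~\ref{T:low} gives
$Q_m(\nu,\eps)\ge c\sqrt{\nu/m}\,(648\eps)^{-d/2}$. Since $m\le2^d$,
the result follows.
\end{proof}

\section{Applications}\label{sec:app}

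Theorem~\ref{T:two} says that the optimal cost per point of a smallest
$\eps$-solution is of order $\sqrt\nu\,L(\eps)/N(\eps)$. The ratio
$L(\eps)/N(\eps)$ lies between $1$ and $1+\log_2(1/\eps)$, and both
orders occur.

\begin{example}
Let the frontier be a fixed circular arc. Then
$N(\delta)=\Theta(\delta^{-1/2})$, the sum $L(\eps)$ is dominated by
its first term, and the complexity is $\Theta(\sqrt{\nu/\eps})$. The
sweep spends $\Theta(\sqrt\nu)$ Newton steps per necessary point,
however small $\eps$ is. The cost per point has the same order whenever
$N(\delta)=\Theta(\delta^{-\kappa})$ for some $\kappa>0$.
\end{example}

\begin{example}
Let the frontier be a fixed polygonal line with $k$ vertices. Then
$N(\delta)=k$ for small $\delta$, and so
$Q(U,\nu,\eps)\asymp k\sqrt\nu\log(1/\eps)$ for all sufficiently small
$\eps$. This is the cost of following $k$ separate central paths. For
such a frontier, no warm-start strategy saves more than a constant
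factor in the worst case. The sets $D_\pi$ are polytopes here, so the
hard instances are biobjective linear programs.
\end{example}

\section{Final remarks}\label{sec:final}

We have determined the cost of generating a convex Pareto frontier from
a self-concordant barrier, frontier by frontier for two objectives and
in the worst case for any number of them. In both cases, the optimal
method takes one Newton step on each of a sequence of MBM subproblems.

The lower bounds are statements about the oracle model. They use
specially built barriers in $m+O(\nu)$ variables, and do not exclude
faster methods that exploit an explicit description of $D$. Likewise,
Theorem~\ref{T:two} concerns the hardest problem with a given frontier,
and an individual problem may be easier.

We do not know a formula for $Q(U,\nu,\eps)$ when $m\ge3$, although
Theorem~\ref{T:low} gives lower bounds in every dimension. Vernicos and
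Walsh~\cite{Ver,VW} related the exponents of polytopal approximation of
a convex body to the volume growth of its Hilbert geometry. That
geometry may also help in finding the analogue of~\eqref{eq:law} for
three or more objectives.

\end{document}
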